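# Fast multitask Gaussian processes by Gram–Schmidt: a short proof, with linear storage for all sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorokin, Robbe, Liu, Mak and Hickernell showed that a multitask Gaussian process can be fitted quickly and exactly when shifted low-discrepancy designs are paired with a matching kernel. For $N$ samples, fixed dimension and a fixed number of tasks, their bounds range from $\mathcal O(N\log N)$ work and $\mathcal O(N)$ storage for equal sample sizes to $\mathcal O(N^2)$ for very unequal ones. We give a short, self-contained proof of their complexity theorem. One change of summation variable shows that the nonzero entries of the transformed Gram matrix obey a divisibility rule. The Gram–Schmidt process preserves this rule, and the bounds follow by counting. The same count shows that the quadratic terms are needed only to write the inverse out entry by entry. Fitting takes $\mathcal O(N\log N)$ work and $\mathcal O(N)$ storage however unbalanced the tasks are.

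## 1. Introduction

Expensive simulators often come in families, such as several mesh resolutions or several physical models of one system. A multitask Gaussian process (MTGP) [2] emulates $T$ such simulators, or tasks, jointly, so that runs of one improve predictions of the others. Fitting it requires the determinant of a Gram matrix and linear solves with that matrix. With $N$ runs in total, dense methods take $\mathcal O(N^3)$ work and $\mathcal O(N^2)$ storage.

A good choice of design reduces these costs without approximation. For one task, a lattice or digital sequence with a matching kernel gives a Gram matrix that a fast transform diagonalizes [11, 12]. This fact underlies fast Bayesian cubature [6, 7]. Sorokin, Robbe, Liu, Mak and Hickernell [10] extended the approach to tasks with different shifts and different sample sizes; an earlier account is in [9, Sections 5.2 and 6.6]. Their main result is the complexity bound [10, Theorem 3.2].

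The argument in [10] obtains the structure of the transformed Gram matrix by appeal to the separate lattice and digital computations of [6, 7]. It then builds the inverse one task at a time by block elimination. This requires knowing that the Schur complements are diagonal, and following the formats of ten matrices through a block partition that is refined as the sample sizes decrease.

In this work, one identity gives the structure for both designs (Theorem 3.2). The block elimination is replaced by the scalar Gram–Schmidt formula, whose sparsity follows from a remark about divisibility (Lemma 3.3). We recover every bound of [10, Theorem 3.2], with its full dependence on $T$, the dimension and the sample sizes, and we show that the bounds hold for the algorithm of [10] as well as ours. With no further argument we obtain the last row of Table 1.1.

| | work | storage |
|---|---|---|
| dense MTGP | $N^3$ | $N^2$ |
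| fast MTGP, explicit inverse [10] | $N\log N+N^2/n_{\min}$ | $N^2/n_{\min}$ |
| fast MTGP, factored inverse | $N\log N$ | $N$ |

*Table 1.1. Orders of the fitting costs when the dimension and $T$ are fixed. Here $n_{\min}$ is the smallest sample size. Theorem 3.4 gives the full bounds.*

The tools are classical. Theorem 3.2 is the block decomposition of [10, Theorem 3.1], and we prove it by the usual convolution and aliasing calculation. Inverting a matrix by orthogonalizing the unit vectors goes back to Fox, Huskey and Wilkinson [5], and was developed for sparse matrices by Benzi, Meyer and Tůma [1]. Lemma 3.3 is an instance of the fact that inverse Cholesky factors preserve the sparsity pattern of a suitably ordered homogeneous graph; see Khare and Rajaratnam [8, Lemma 5]. Our contribution is to notice that fast MTGPs have such a pattern, in a form that makes the direct proof a few lines long. Beyond elementary linear algebra, the proof assumes only the two fast transforms recalled in Section 2.2.

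## 2. Background & Preliminaries

### 2.1. Low-Discrepancy Designs and Matching Kernels

Write $i=\sum_{p\ge0}\mathsf i_p2^p$ in binary, and let $v(i)=\sum_{p\ge0}\mathsf i_p2^{-p-1}$. If $n$ is a power of two, then $v$ maps $\{0,\dots,n-1\}$ bijectively onto $\{0,1/n,\dots,(n-1)/n\}$.

Each of the two pairings below consists of an abelian group of points with operations $\oplus$ and $\ominus$, a sequence $(\boldsymbol z_i)_{i\ge0}$, a subtraction of indices, and functions $\chi_k$ of modulus one.

* **SI-LAT (lattices).** Points of $[0,1)^d$ are added and subtracted modulo one. For a generating vector $\boldsymbol g\in\mathbb N^d$,
$$\boldsymbol z_i=v(i)\boldsymbol g \bmod 1,\qquad v(i\ominus j)=(v(i)-v(j))\bmod 1,\qquad \chi_k(i)=e^{2\pi\sqrt{-1}\,k\,v(i)}.$$
* **DSI-DSEQ (digital sequences).** Both $\oplus$ and $\ominus$ are XOR of binary digits. For generating columns $\boldsymbol g_0,\boldsymbol g_1,\ldots\in[0,1)^d$,
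$$\boldsymbol z_i=\bigoplus_p\mathsf i_p\boldsymbol g_p,\qquad i\ominus j=i\ \mathrm{XOR}\ j,\qquad \chi_k(i)=(-1)^{\sum_p\mathsf k_p\mathsf i_p}.$$

We keep the conventions of [10]: digital operations act on dyadic rationals, and a coordinate equal to $1$ is first mapped into $[0,1)$. A kernel $Q$ *matches* the design if $Q(\boldsymbol x,\boldsymbol x')$ depends only on $\boldsymbol x\ominus\boldsymbol x'$. These are the shift-invariant (SI) and digitally-shift-invariant (DSI) kernels, respectively.

Let $n$ be a power of two, $0\le i,j<n$ and $k\ge0$. In both pairings the definitions show that $i\mapsto i\ominus j$ permutes $\{0,\dots,n-1\}$ and sends $j$ to $0$, and that
$$\boldsymbol z_i\ominus\boldsymbol z_j=\boldsymbol z_{i\ominus j},\qquad \chi_k(i)=\chi_k(i\ominus j)\,\chi_k(j),\qquad \chi_k(j)=\chi_{k\bmod n}(j).\tag{2.1}$$
The last identity holds for lattices because $nv(j)$ is an integer, and for digital sequences because $\mathsf j_p=0$ when $2^p\ge n$.

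### 2.2. Fast Transforms

For $n$ a power of two, put $\mathsf V_n=n^{-1/2}(\chi_k(i))_{i,k=0}^{n-1}$. This is the inverse discrete Fourier matrix with bit-reversed rows in the lattice case, and the Walsh–Hadamard matrix in the digital case. It is unitary with zeroth column $\boldsymbol 1/\sqrt n$. Both $\mathsf V_n$ and its conjugate transpose $\mathsf V_n^\dagger$ can be applied to a vector with $\mathcal O(n\log n)$ work and $\mathcal O(n)$ storage [3, 4].

## 3. Fast Multitask Gaussian Processes

### 3.1. Multitask Setting

There are $T\ge2$ tasks. Task $t$ has constant mean $\tau_t$ and is observed at points $\boldsymbol x_{ti}$, $0\le i<n_t$, with noise variance $\xi_t\ge0$. Put $N_0=0$, $N_t=n_1+\dots+n_t$ and $N=N_T$. The covariance is the product of a task kernel $R$ and an input kernel $Q$, so the Gram matrix $\widetilde{\mathsf K}$ has blocks
$$(\widetilde{\mathsf K}_{tt'})_{ij}=R(t,t')\,Q(\boldsymbol x_{ti},\boldsymbol x_{t'j})+\xi_t\,\delta_{tt'}\delta_{ij}.$$
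We assume that this covariance matrix is invertible, hence positive definite.

Let $\boldsymbol y\in\mathbb R^N$ be the data, let row $t$ of $\mathsf E\in\mathbb R^{T\times N}$ be the indicator of task $t$, and put $\boldsymbol r=\boldsymbol y-\mathsf E^\intercal\boldsymbol\tau$. The maximum likelihood and generalized cross validation losses are
$$\mathcal L_{\rm MLE}=\boldsymbol r^\intercal\widetilde{\mathsf K}^{-1}\boldsymbol r+\log|\widetilde{\mathsf K}|,\qquad \mathcal L_{\rm GCV}=\frac{\boldsymbol r^\intercal\widetilde{\mathsf K}^{-2}\boldsymbol r}{(\operatorname{trace}\widetilde{\mathsf K}^{-1})^2}.$$
Their minimizers in $\boldsymbol\tau$ solve
$$(\mathsf E\widetilde{\mathsf K}^{-q}\mathsf E^\intercal)\,\boldsymbol\tau=\mathsf E\widetilde{\mathsf K}^{-q}\boldsymbol y,\tag{3.1}$$
with $q=1$ and $q=2$, respectively. The cost of *fitting* is the cost of solving (3.1) and evaluating the loss at one value of the hyperparameters. We count exact arithmetic operations and, as in [10], charge $\mathcal O(d)$ for a kernel evaluation.

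### 3.2. Multitask Design Points and Kernels

The following is the hypothesis of [10].

**Condition 3.1 (Fast MTGP).** The sizes $n_1\ge\dots\ge n_T$ are powers of two. For one of the pairings in Section 2.1, $Q$ matches the design and $\boldsymbol x_{ti}=\boldsymbol z_i\oplus\boldsymbol\Delta_t$, with arbitrary shifts $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_T$.

### 3.3. Algorithm for Gram Matrix Calculations

Put $\mathsf V=\operatorname{diag}(\mathsf V_{n_1},\dots,\mathsf V_{n_T})$ and $\widetilde\Lambda=\mathsf V^\dagger\widetilde{\mathsf K}\mathsf V$. Since $\mathsf V$ is unitary, $\widetilde\Lambda$ is Hermitian positive definite, $|\widetilde{\mathsf K}|=|\widetilde\Lambda|$, and $\widetilde{\mathsf K}^{\pm1}=\mathsf V\widetilde\Lambda^{\pm1}\mathsf V^\dagger$. It suffices to describe the blocks on and above the diagonal.

**Theorem 3.2 (Block structure).** *Suppose Condition 3.1 holds. Let $t\le t'$, let $\boldsymbol\kappa$ be the zeroth column of $\widetilde{\mathsf K}_{tt'}$, and put $\boldsymbol\lambda=\sqrt{n_{t'}}\,\mathsf V_{n_t}^\dagger\boldsymbol\kappa$. Then row $k$ of $\widetilde\Lambda_{tt'}$ has the entry $\lambda_k$ in column $k\bmod n_{t'}$, and zeros elsewhere.*

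*Proof.* Let $i,k<n_t$ and $j<n_{t'}\le n_t$. By (2.1), $\boldsymbol x_{ti}\ominus\boldsymbol x_{t'j}=\boldsymbol x_{t,i\ominus j}\ominus\boldsymbol x_{t'0}$. Also $\delta_{ij}=\delta_{i\ominus j,0}$, so $(\widetilde{\mathsf K}_{tt'})_{ij}=\kappa_{i\ominus j}$. Summing over $i\ominus j$ in place of $i$ and using (2.1) again,
$$(\mathsf V_{n_t}^\dagger\widetilde{\mathsf K}_{tt'})_{kj}=\frac1{\sqrt{n_t}}\sum_{i=0}^{n_t-1}\overline{\chi_k(i)}\,\kappa_{i\ominus j}=\overline{\chi_k(j)}\,(\mathsf V_{n_t}^\dagger\boldsymbol\kappa)_k=\lambda_k\,(\mathsf V_{n_{t'}}^\dagger)_{k\bmod n_{t'},\,j}.$$
Now multiply on the right by $\mathsf V_{n_{t'}}$. ∎

We restate this pattern without blocks. Number the rows and columns of $\widetilde\Lambda$ by $0,\dots,N-1$. An index $c$ lies in task $t$ if $N_{t-1}\le c<N_t$, and we then put $\nu(c)=n_t$. Define
$$a\preceq c\quad\text{if}\quad a\le c\ \text{ and }\ \nu(c)\text{ divides }c-a,$$
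and write $a\prec c$ if also $a\ne c$. For example, with sample sizes $(8,4,2)$, the indices $a\preceq9$ are $1,5,9$ and the indices $c\succeq5$ are $5,9,13$.

For $t\le t'$, the size $n_{t'}$ divides both block offsets $N_{t-1}$ and $N_{t'-1}$. So Theorem 3.2 gives
$$a\le c\ \text{ and }\ \widetilde\Lambda_{ac}\ne0\quad\Longrightarrow\quad a\preceq c.\tag{3.2}$$
The key property of the relation is that
$$\text{if } a\preceq b\le c,\ \text{ then }\quad a\preceq c\iff b\preceq c.\tag{3.3}$$
Indeed, $\nu(c)$ divides $\nu(b)$, which divides $b-a$.

Now apply Gram–Schmidt to the unit vectors $\boldsymbol e_0,\dots,\boldsymbol e_{N-1}$ in the inner product defined by $\widetilde\Lambda$:
$$\boldsymbol w_c=\boldsymbol e_c-\sum_{b<c}\frac{\boldsymbol w_b^\dagger\widetilde\Lambda\boldsymbol e_c}{s_b}\,\boldsymbol w_b,\qquad s_c=\boldsymbol w_c^\dagger\widetilde\Lambda\boldsymbol w_c=\boldsymbol w_c^\dagger\widetilde\Lambda\boldsymbol e_c>0.\tag{3.4}$$
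The matrix $\mathsf W$ with columns $\boldsymbol w_c$ is unit upper triangular, and $\mathsf W^\dagger\widetilde\Lambda\mathsf W=\operatorname{diag}(s_c)$. Therefore
$$|\widetilde\Lambda|=\prod_c s_c,\qquad \widetilde\Lambda^{-1}=\sum_c\frac{\boldsymbol w_c\boldsymbol w_c^\dagger}{s_c}.\tag{3.5}$$

**Lemma 3.3 (Sparsity).** *Only indices $b\prec c$ contribute to the sum in (3.4), and $\boldsymbol w_c$ is supported on $\{a:a\preceq c\}$.*

*Proof.* Use induction on $c$. Suppose that $b<c$ and $\boldsymbol w_b^\dagger\widetilde\Lambda\boldsymbol e_c\ne0$. By the induction hypothesis, $\widetilde\Lambda_{ac}\ne0$ for some $a\preceq b$. Then $a\preceq c$ by (3.2), so $b\preceq c$ by (3.3). By the other direction of (3.3), every index in the support of $\boldsymbol w_b$ is now $\preceq c$. ∎

The lemma justifies the following algorithm.

> **Algorithm 3.1 (Factored inverse of $\widetilde\Lambda$).** Store column $c$ of $\widetilde\Lambda$ and of $\mathsf W$ only in the rows $a\preceq c$, namely $c,\ c-\nu(c),\ c-2\nu(c),\dots$. For $c=0,\dots,N-1$, set
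> $$\boldsymbol w_c\gets\boldsymbol e_c-\sum_{b\prec c}\frac{\boldsymbol w_b^\dagger\widetilde\Lambda\boldsymbol e_c}{s_b}\,\boldsymbol w_b,\qquad s_c\gets\boldsymbol w_c^\dagger\widetilde\Lambda\boldsymbol e_c.$$

### 3.4. Complexity Analysis

We abbreviate the sums that appear in [10] by
$$F=\sum_{t=1}^Tn_t\log n_t,\qquad G=\sum_{t=1}^T(T-t+1)(n_t\log n_t+dn_t),$$
$$P=\sum_{t=1}^T(T-t+1)\,n_t,\qquad M=\sum_{t=2}^T\frac{N_{t-1}^2}{n_t}.$$
Parts 1 and 3 below are [10, Theorem 3.2]. Part 2 is the improvement.

**Theorem 3.4 (Fast MTGP costs).** *Suppose Condition 3.1 holds.*

1. *Forming $\widetilde\Lambda$ takes $\mathcal O(G)$ work and $\mathcal O(P)$ storage. Each product $\widetilde{\mathsf K}\boldsymbol y$ then takes $\mathcal O(F+P)$ work.*
2. *Given $\widetilde\Lambda$, computing $|\widetilde{\mathsf K}|=|\widetilde\Lambda|$ and all the $\boldsymbol w_c$ and $s_c$ takes $\mathcal O(T^2N)$ work and $\mathcal O(P)$ storage. Each solve $\widetilde{\mathsf K}^{-1}\boldsymbol y$ then takes $\mathcal O(F+P)$ work. Fitting takes $\mathcal O(G+T^2N)$ work and $\mathcal O(TN)$ storage.*
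3. *Given $\widetilde\Lambda$, computing $|\widetilde{\mathsf K}|$ and the explicit matrix $\widetilde\Lambda^{-1}$ takes $\mathcal O(M)$ work and $\mathcal O(N^2/n_T)$ storage. Each solve with the stored inverse takes $\mathcal O(F+N^2/n_T)$ work. Fitting, including the explicit inverse, takes $\mathcal O(G+M+N^2/n_T)$ work and $\mathcal O(P+N^2/n_T)$ storage.*

*Proof.* An index $a$ in task $t$ has exactly one $c\succeq a$ in each task $t'\ge t$, because that task consists of $n_{t'}$ consecutive integers. So there are $P\le TN$ pairs $a\preceq c$, and at most $T^2N$ chains $a\preceq b\preceq c$.

*Part 1.* By Theorem 3.2, each of the $T-t+1$ blocks $\widetilde\Lambda_{tt'}$ with $t'\ge t$ needs $n_t$ kernel values, one transform of length $n_t$, and $n_t$ stored numbers. Applying $\mathsf V$ or $\mathsf V^\dagger$ costs $\mathcal O(F)$, and applying $\widetilde\Lambda$ costs $\mathcal O(P)$.

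*Part 2.* For each pair $b\preceq c$, Algorithm 3.1 passes at most twice over the indices $a\preceq b$. It therefore does $\mathcal O(1)$ work per chain and stores $\mathcal O(1)$ numbers per pair. By (3.5), $\mathcal O(P)$ further operations give the determinant, a product with $\widetilde\Lambda^{-1}$, or $\operatorname{trace}\widetilde{\mathsf K}^{-1}=\sum_c\|\boldsymbol w_c\|^2/s_c$.

Fitting needs these quantities, a bounded number of solves, and the system (3.1). The columns of $\mathsf V^\dagger\mathsf E^\intercal$ are $\sqrt{n_t}\,\boldsymbol e_{N_{t-1}}$, so the $N\times T$ matrix $\mathsf Y=\widetilde\Lambda^{-1}\mathsf V^\dagger\mathsf E^\intercal$ costs $\mathcal O(TP)$. The matrix of (3.1) is $(\mathsf E\mathsf V)\mathsf Y$ or $\mathsf Y^\dagger\mathsf Y$. Forming it and solving the system costs $\mathcal O(T^2N+T^3)=\mathcal O(T^2N)$.

*Part 3.* Carry out part 2, then add up the outer products in (3.5). All their entries $(a,b)$ lie among the $N^2/n_T$ positions with $a\equiv b\pmod{n_T}$. This bounds the storage of $\widetilde\Lambda^{-1}$ and the cost of applying it. Each of the $n_t$ indices $c$ in task $t$ has $N_t/n_t$ indices $a\preceq c$, so the summation costs $\mathcal O(\sum_tN_t^2/n_t)$. The stated bounds now follow from
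$$TN\le\frac{N^2}{n_T}\qquad\text{and}\qquad\frac{T^2N}3\le\sum_{t=1}^T\frac{N_t^2}{n_t}\le5M.$$
To check these, note that the sizes are nonincreasing, so $N_t\ge tn_t$ and $N_t\ge tN/T$. This gives the first inequality. It also gives $N_t^2/n_t\ge t^2N/T$, and hence the second. For the third, use $N_t\le2N_{t-1}$ when $t\ge2$, and $N_1^2/n_1\le N_1^2/n_2\le M$. ∎

In [10], the inversion bound in part 3 is stated for a particular block algorithm. That algorithm computes the sum (3.5) one task at a time, so it obeys the same bound.

**Corollary 3.5 (The algorithm of [10]).** *Suppose Condition 3.1 holds. Start from $\mathsf S_1=\widetilde\Lambda_{11}$ and $\mathsf A=\mathsf S_1^{-1}$. For $t=2,\dots,T$, let $\mathsf B$ be the block column $(\widetilde\Lambda_{t't})_{t'<t}$ and set*
$$\mathsf L=\mathsf A\mathsf B,\qquad \mathsf S_t=\widetilde\Lambda_{tt}-\mathsf B^\dagger\mathsf L,\qquad \mathsf A\gets\begin{bmatrix}\mathsf A&0\\0&0\end{bmatrix}+\begin{bmatrix}-\mathsf L\\ \mathsf I\end{bmatrix}\mathsf S_t^{-1}\begin{bmatrix}-\mathsf L\\ \mathsf I\end{bmatrix}^\dagger.$$
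*This yields $\widetilde\Lambda^{-1}=\mathsf A$ and $|\widetilde\Lambda|=\prod_t|\mathsf S_t|$ with $\mathcal O(M)$ work and $\mathcal O(N^2/n_T)$ storage.*

*Proof.* Ignoring trailing zeros, suppose that $\mathsf A=\sum_{b<N_{t-1}}\boldsymbol w_b\boldsymbol w_b^\dagger/s_b$ before stage $t$. This holds for $t=2$, since $\boldsymbol w_b=\boldsymbol e_b$ and $\mathsf S_1=\operatorname{diag}(s_b)$ in task 1. Every $b\prec c$ lies in an earlier task than $c$, so by Lemma 3.3 the columns of $\left[\begin{smallmatrix}-\mathsf L\\ \mathsf I\end{smallmatrix}\right]$ are the $\boldsymbol w_c$ of task $t$. The Hermitian matrix $\mathsf S_t$ then has entries $\boldsymbol e_{c'}^\dagger\widetilde\Lambda\boldsymbol w_c$, which vanish for $c'<c$ by orthogonality. Thus $\mathsf S_t=\operatorname{diag}(s_c)$, and stage $t$ adds exactly the terms of (3.5) from task $t$.

The columns of $\mathsf B$ and $\mathsf L$ belonging to $c$ are supported on $\{a:a\prec c\}$. Hence each step of stage $t$ costs $\mathcal O((N_t/n_t)^2)$ per index $c$, and the count in part 3 applies. ∎

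The case $T=2$, $n_2=1$ shows where the quadratic cost comes from. There (3.5) is a diagonal matrix plus a single outer product. It is described by $\mathcal O(N)$ numbers, although all $N^2$ of its entries can be nonzero.

Substitution in Theorem 3.4 gives the equal-size fitting cost of [10, Corollary 3.3] and the last row of Table 1.1.

**Corollary 3.6.** *Suppose Condition 3.1 holds. If every $n_t$ equals $n$, fitting takes $\mathcal O(T^2n\log n+T^2nd+T^3n)$ work and $\mathcal O(T^2n)$ storage. If $T$ and $d$ are fixed, fitting takes $\mathcal O(N\log N)$ work and $\mathcal O(N)$ storage, uniformly in $n_1,\dots,n_T$.*

### 3.5. Extensions for Bayesian Cubature

Suppose that $\int_{[0,1]^d}Q(\boldsymbol x,\boldsymbol x')\,\mathrm d\boldsymbol x'=\gamma$ for all $\boldsymbol x$, and put $\mathsf R=(R(t,t'))_{t,t'=1}^T$. As shown in [10], the posterior mean and covariance of the $T$ task integrals are
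$$\boldsymbol\tau+\gamma\mathsf R\mathsf E\widetilde{\mathsf K}^{-1}\boldsymbol r\qquad\text{and}\qquad\gamma\mathsf R-\gamma^2\mathsf R(\mathsf E\widetilde{\mathsf K}^{-1}\mathsf E^\intercal)\mathsf R.$$
These need one solve, the matrix $(\mathsf E\mathsf V)\mathsf Y$ from part 2 of Theorem 3.4, and $\mathcal O(N+T^3)$ further operations. So multitask Bayesian cubature also takes $\mathcal O(G+T^2N)$ work and $\mathcal O(TN)$ storage.

## 4. Conclusions and Future Work

The complexity theorem for fast MTGPs follows from one convolution identity, the divisibility property (3.3), and a count of pairs and chains. Leaving the inverse in the form (3.5) removes the penalty for unbalanced sample sizes.

Our bounds, like those of [10], count operations in exact arithmetic. We have not implemented Algorithm 3.1. Its running time in practice, and its rounding errors on ill-conditioned Gram matrices, remain to be studied.
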